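# Minimax-Optimal Egger Intercept Tests: The Exact Cost of Learning Allele Coding and Instrument Weights in Mendelian Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Egger intercept test is meant to detect directional and correlated pleiotropy while ignoring balanced pleiotropy. Its power depends on how the instruments are screened, weighted and oriented, and the best choice depends on the unknown alternative. We determine the exact cost of this ignorance. We first show that no valid test has greater local power than an Egger-type test with oracle coding and weights. We then construct a test that learns the coding and weights from the data. It controls the type I error rate asymptotically at any instrument strength. Suppose that there are $p$ independent variants and that the standardized exposure effects have a Gaussian tail with variance $\kappa$. Over all alternatives with a given oracle noncentrality, the worst-case power of our test is asymptotically that of a chi-square test with the same noncentrality and
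$$d_p=\frac{\log p}{\operatorname{arccosh}(1+1/\kappa)}$$
degrees of freedom. No valid test has larger worst-case power. The test does not need to know $\kappa$, and the pleiotropic effects need not have any smoothness or parametric form.

## 1 Introduction

Two-sample Mendelian randomization (MR) estimates a causal effect from the associations of single nucleotide polymorphisms (SNPs) with an exposure and an outcome. These associations are taken from genome-wide association studies (GWASs). Many SNPs also affect the outcome by other routes. The inverse-variance weighted (IVW) estimator and its corrected versions (Ye et al., 2021; Ma, Wang and Wu, 2023) tolerate such pleiotropy when it is balanced, but they can be biased when it is directional or correlated with instrument strength. A useful diagnostic must tell these cases apart, which heterogeneity tests such as Cochran's $Q$ do not.

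The Egger intercept (EI) test of Bowden et al. (2015) is the standard diagnostic. Ma et al. (2026) removed its measurement error and winner's curse biases, obtaining the modified EI (MEI) test. Both tests depend on which allele of each SNP is the reference (Lin et al., 2022). Ma et al. (2026) showed that a given coding can have no power against a whole type of pleiotropy, and that directional and correlated signals can cancel. They left open the problem of finding the most powerful coding and proposed combining two particular ones.

Other diagnostics have been proposed. Zhao et al. (2019) regress standardized residuals on functions of empirical Bayes instrument weights, an idea close in spirit to ours. Hartwig et al. (2026) test for heteroscedasticity, which concerns a different null hypothesis. Statistically, our problem is a specification test for a regression with a mismeasured covariate, as studied by Hall and Ma (2007), Otsu and Taylor (2021) and Song and Yuan (2025). To our knowledge, none of these works compares a test with the best possible one uniformly over alternatives.

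In this article, we make that comparison, allowing SNPs to be weighted as well as oriented. Theorem 1 shows that the best coded and weighted Egger test gives the local power envelope of all valid tests. Theorem 2 establishes the validity of an adaptive test. Theorem 3, the main result, shows that this test attains the exact asymptotic minimax power relative to the oracle. In particular, one test can detect all alternatives whose oracle $Z$-score is at least $\delta$ if and only if $\delta/(\log p)^{1/4}\to\infty$.

Several ingredients are known. Theorem 1 uses the tangent-space view of overidentification (Chen and Santos, 2018). The test uses a growing number of moments (Donald et al., 2003) and handles the unknown slope as in Anderson and Rubin (1949) and Berger and Boos (1994). Gaussian limits for minimax power are classical in sequence models (Ingster and Suslina, 2003), and nearly parametric testing rates occur in deconvolution under strong smoothness assumptions (Butucea, 2007). Hermite function perturbations of a Gaussian prior were used for estimation lower bounds by Kim (2014) and Polyanskiy and Wu (2021).

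## 2 Notation and assumptions

Let $X_j$ and $Y_j$ be the exposure and outcome $Z$-scores of $p$ independent, unscreened SNPs, with the major allele as reference. We assume that the ratio of the two standard errors is the same for every SNP. This holds approximately when the two GWASs share allele frequencies and each has a constant sample size. On the $Z$-score scale,
$$X_j=\gamma_j+\xi_j,\qquad Y_j=\Gamma_j+\varepsilon_j,\qquad \Gamma_j=\beta\gamma_j+\alpha_j,$$
where $\beta$ is the rescaled causal effect and $\alpha_j$ is the pleiotropic effect. The pairs $(\gamma_j,\Gamma_j)$ are independent draws from an unknown law $P$, which may depend on $p$. The errors are independent standard normal variables, independent of the effects.

The null hypothesis of balanced pleiotropy is
$$H_0:\quad E(\Gamma\mid\gamma)=\beta\gamma\quad\text{for some }\beta\in\mathbb R .$$
It holds when $\alpha$ has mean zero and is independent of $\gamma$, and it also lets the spread of $\alpha$ depend on $\gamma$. A component of $E(\alpha\mid\gamma)$ proportional to $\gamma$ cannot be distinguished from a causal effect by any test.

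Sample overlap with a known error correlation $\rho\in(-1,1)$ is covered. Replacing $Y_j$ by $(Y_j-\rho X_j)/\sqrt{1-\rho^2}$ makes the errors independent and preserves $H_0$.

Write $L=\log p$, and let $g$ be the density of $X$. Let $\phi_v$ be the $N(0,v)$ density, $\phi=\phi_1$, and $\Phi$ the standard normal distribution function. Fix a level $q\in(0,1/2)$ and put $z=\Phi^{-1}(1-q)$.

**Assumption 1.** $E\exp\{(\gamma^2+\Gamma^2)/M\}\le M$.

**Assumption 2.** For some $\kappa>0$ and all $x$,
$$-M(1+|x|)\le \log g(x)+\frac{x^2}{2(1+\kappa)}\le M(1+|x|).$$

Assumption 2 is used only for power. It holds, for some $M$, whenever $\gamma$ follows a finite mixture of normal laws and point masses with largest variance $\kappa$. This includes the usual spike-and-slab models.

Let $\mathcal N(M)$ be the set of laws satisfying $H_0$ and Assumption 1, and let $\mathcal P(\kappa,M)$ be the set satisfying both assumptions. A sequence of tests has *asymptotic level $q$* over a class if the supremum of its rejection probability over that class has upper limit at most $q$.

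## 3 Review of the MEI test

The MEI test screens SNPs using $X+Z$, where $Z\sim N(0,\eta^2)$ is artificial noise. A rule for screening and coding is a function $s(X+Z)\in\{-1,0,1\}$. Major-allele coding is $s(w)=1\{|w|>\lambda\}$. All-positive coding is $s(w)=\operatorname{sign}(w)1\{|w|>\lambda\}$, except that Ma et al. (2026) use the sign of $X$, which differs only if $|Z|>\lambda$.

At slope $b$, a SNP contributes $s(X+Z)(Y-b\hat\gamma_{\rm RB})$ to the intercept on the $Z$-score scale. Here $\hat\gamma_{\rm RB}$ is the conditional expectation of $X-Z/\eta^2$ given $X$ and $s(X+Z)$. Averaging this contribution over $Z$ preserves its mean and cannot increase its variance. With $f(x)=Es(x+Z)$, the average is
$$\psi_{f,b}=f(X)(Y-bX)+bf'(X).$$
We allow general functions $f$. The sign of $f$ is the allele coding, and its magnitude is the weight of the SNP. The identity of Stein (1981) gives
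$$E\psi_{f,b}=E\{(\Gamma-b\gamma)f(X)\}=\int fh_b,\qquad h_b(x)=E\{(\Gamma-b\gamma)\phi(x-\gamma)\}.\tag{1}$$
Thus $\psi_{f,\beta}$ is centered under $H_0$.

The debiased and rerandomized IVW estimating functions have the same form after averaging over $Z$. To first order, plugging in either estimator subtracts from $f$ a multiple of that estimator's weight. The resulting weight satisfies $E\{\gamma f(X)\}=0$, so that (1) no longer depends on $b$. We call tests based on such weights *Egger-type* tests.

## 4 Methods

### 4.1 The best coding and the power envelope

For $E\gamma^2>0$, let $\beta_P=E(\gamma\Gamma)/E\gamma^2$ be the IVW estimand. Call a nonzero, twice continuously differentiable function $f$ *admissible* if $E\{\gamma f(X)\}=0$ and
$$\|f\|_*^2\le p\,e^{-2\sqrt L}\,E\psi_{f,\beta_P}^2,\qquad\text{where }\ \|f\|_*=\sup_x\frac{|f(x)|+|f'(x)|+|f''(x)|}{1+|x|}<\infty.$$
This is a mild Lindeberg-type condition. Roughly, it asks that at least $e^{2\sqrt L}=p^{o(1)}$ SNPs contribute. Define the *oracle $Z$-score*
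$$\delta_p(P)=\sup_{f\ \rm admissible}\frac{\sqrt p\,E\{\Gamma f(X)\}}{(E\psi^2_{f,\beta_P})^{1/2}},$$
with $\sup\emptyset=0$. It is the largest standardized mean available to an analyst who knows $P$ and chooses the screening, coding and weights accordingly.

For example, if $\beta_P=0$ and the constraint on $\|f\|_*$ is inactive, the Cauchy–Schwarz inequality gives the maximizer
$$f(x)\propto\frac{E(\Gamma-c\gamma\mid X=x)}{E(Y^2\mid X=x)},$$
with $c$ chosen so that $E\{\gamma f(X)\}=0$. Each SNP is then oriented by the sign of its expected residual direct effect.

The first theorem shows that nothing is lost locally by considering only Egger-type tests.

**Theorem 1.** *Let $P\in\mathcal N(M)$ dominate a positive multiple of Lebesgue measure on some open rectangle. Let $dP_p=(1+\ell/\sqrt p)\,dP$, where $\ell$ is bounded and has mean zero. Every sequence of tests of asymptotic level $q$ over $\mathcal N(2M)$ has power at most $\Phi\{\delta_p(P_p)-z\}+o(1)$ at $P_p$.*

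The proof is in Appendix A.

### 4.2 The adaptive EI test

Let $\mathbb H$ be the Sobolev space with norm $\|f\|^2=\int(f^2+2f'^2+f''^2)$. Put
$$t(\kappa)=\operatorname{arccosh}(1+1/\kappa),\qquad \omega=e^{\sqrt L}/p,$$
and define the $D$-dimensional space
$$\mathcal V(\kappa,D)=\operatorname{span}\left\{x^l\exp\left(-\frac{1+\sqrt{1+2\kappa}}{4(1+\kappa)}\,x^2\right):0\le l<D\right\}.$$
Set aside a pilot sample $I_0$ of $n_0=\lceil p/L\rceil$ SNPs, chosen without looking at the data. Let $n=p-n_0$. The adaptive EI (AEI) test has three steps.

**Step 1.** With sums over $I_0$, compute
$$\tilde\beta=\frac{\sum X_jY_j}{\sum(X_j^2-1)},\qquad \mathcal B=\Big\{b:\Big|\sum\{X_jY_j-b(X_j^2-1)\}\Big|\le L\sqrt{n_0(1+b^2)}\Big\}.$$
Let $\hat\kappa$ be $\max_{j\in I_0}X_j^2/(2L)-1$, truncated to $[1/L,L]$. Set $D=\lceil(L+L^{3/4})/t(\hat\kappa)\rceil$.

**Step 2.** Define quadratic forms on $\mathbb H$ by
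$$\hat S_b(f)=\frac1{n_0}\sum_{j\in I_0}\psi_{f,b}(X_j,Y_j)^2,\qquad \hat K_b(f)=\hat S_b(f)+\omega(1+b^2)\|f\|^2.$$
For $v\in L^2(\mathbb R)$, let $Jv$ minimize $\hat K_{\tilde\beta}(f)-2\int fv$ over $\mathbb H$. This is a penalized least squares problem, and $J$ is linear and injective. The learned space of codings and weights is $\mathcal F=J\mathcal V(\hat\kappa,D)$.

**Step 3.** Take a basis $f_1,\dots,f_D$ of $\mathcal F$, and let $\hat{\mathbf S}_b$ and $\hat{\mathbf K}_b$ be the matrices of the two forms. Put
$$m_b=\frac1{\sqrt n}\sum_{j\notin I_0}\big(\psi_{f_l,b}(X_j,Y_j)\big)_{l\le D},\qquad W_b=\hat{\mathbf K}_b^{-1}\hat{\mathbf S}_b,$$
$$T_b=\frac{m_b^\top\hat{\mathbf K}_b^{-1}m_b-\operatorname{tr}W_b}{\{2\operatorname{tr}(W_b^2)+\sqrt D\}^{1/2}}.$$
Reject $H_0$ if $\inf_{b\in\mathcal B}T_b>z$. The statistic does not depend on the basis.

**Theorem 2.** *For every $M$, the AEI test has asymptotic level $q$ over $\mathcal N(M)$.*

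The proof is in Appendix B. It requires no condition on instrument strength or on $\beta$.

### 4.3 Exact minimax power

Let $d_p=\log p/t(\kappa)$. For $u>0$, define
$$\mathcal A_p(u)=\big\{P\in\mathcal P(\kappa,M):\ \delta_p(P)^2\ge u\sqrt{2d_p}\big\}.$$

**Theorem 3.** *Fix $\kappa>0$ and $u>0$, and let $M$ exceed a constant depending only on $\kappa$.*

*(a) The AEI test satisfies*
$$\liminf_{p\to\infty}\ \inf_{P\in\mathcal A_p(u)}\Pr\nolimits_P(\text{reject})\ge\Phi(u-z).$$

*(b) Every sequence of tests of asymptotic level $q$ over $\mathcal N(M)\cap\mathcal P(\kappa,M)$ satisfies*
$$\limsup_{p\to\infty}\ \inf_{P\in\mathcal A_p(u)}\Pr\nolimits_P(\text{reject})\le\Phi(u-z).$$

*(c) Enlarge $\mathcal P(\kappa,M)$ by replacing the lower bound in Assumption 2 with $E\gamma^2\ge c_0$, for any fixed sufficiently small $c_0>0$. Run the test with $\hat\kappa=\kappa$ and $D=\lceil(2L+L^{3/4})/t(\kappa)\rceil$. Then Theorem 2 still holds, and (a) holds with $\Phi(u/\sqrt2-z)$ on the right.*

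The proof is in Appendices C–E.

The value $\Phi(u-z)$ is the limiting power of a chi-square test with $d_p$ degrees of freedom and noncentrality $u\sqrt{2d_p}$. Searching over all screening rules, codings and weights therefore costs exactly $d_p$ degrees of freedom, to first order. For $\kappa=4$ we have $d_p=\log_2p$, which is about 18 when $p=200{,}000$. Part (c) covers arbitrary sub-Gaussian exposure effects, at a cost of a factor $2^{1/4}$ in the oracle $Z$-score.

The cost is small because of measurement error. However irregular $E(\alpha\mid\gamma)$ may be, an Egger-type test sees it only through the Gaussian convolution $h_b$. The Hermite coefficients of $h_b$ decay geometrically, and only about $d_p$ of them can exceed the noise level.

**Corollary 1.** *The AEI test is consistent against every fixed $P\in\mathcal P(\kappa,M)$ that violates $H_0$.*

*Proof.* The function $h_{\beta_P}$ is the Gaussian convolution of a nonzero signed measure, so it is nonzero. Choose a smooth, compactly supported $f$ with $\int fh_{\beta_P}>0$. Subtract a multiple of $x$ to obtain $E\{\gamma f(X)\}=0$. This leaves the integral unchanged, because $\int xh_{\beta_P}=0$. Hence $\delta_p(P)\ge c\sqrt p$ for large $p$, and Theorem 3(a) applies with every $u$. ∎

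No fixed finite list of weights $f_1,\dots,f_k$ has nonzero signal at every alternative. Let $\gamma\sim N(0,\kappa)$, and let $\Gamma=\pm1$ have a nonzero conditional mean orthogonal to each $E\{f_l(X)\mid\gamma\}$. Then $H_0$ fails, but every $\psi_{f_l,0}$ has mean zero. Combining a few more codings therefore cannot remove the cancellation noted by Ma et al. (2026).

## 5 Discussion

A suitably coded and weighted Egger intercept is a locally optimal test of balanced pleiotropy. The coding and weights can be learned from the data, and the unavoidable cost is $\log p/\operatorname{arccosh}(1+1/\kappa)$ degrees of freedom.

The results have several limitations. First, they are asymptotic in $\log p$, so convergence may be slow. The tuning constants were chosen for the proofs, and we report no simulations. Finite-sample calibration should be studied before the test is applied.

Second, Theorem 3 concerns worst-case power. The MEI test can be more powerful in the directions for which its coding happens to be suitable, and the two tests can be combined by a Bonferroni correction.

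Third, our oracle uses the exposure $Z$-score and the identity of the major allele. We have not treated weights that depend on annotations or allele frequencies, unequal ratios of standard errors, linkage disequilibrium, or heavier-than-Gaussian tails.

Finally, failure to reject does not certify the IVW estimate, since pleiotropy whose conditional mean is proportional to $\gamma$ satisfies $H_0$.

## Appendix A. Proof of Theorem 1

Expectations and the norm $\|\cdot\|_2$ are under $P$ unless indicated otherwise. Let $\beta=\beta_P$ and $\alpha=\Gamma-\beta\gamma$.

**Step 1: an upper bound on power.** Let $v(\gamma,\Gamma)$ be bounded, with $Ev=0$ and $E(\alpha v\mid\gamma)=0$, and let $c\in\mathbb R$. Tilt $P$ by $1+v/\sqrt p$ and then add $c\gamma/\sqrt p$ to $\Gamma$. For large $p$, the resulting law lies in $\mathcal N(2M)$. This path is differentiable in quadratic mean, with observed-data score $E(v+c\gamma\varepsilon\mid X,Y)$ (van der Vaart, 1998, Section 25.5). The alternative has score $\dot\ell=E(\ell\mid X,Y)$.

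By local asymptotic normality and the Neyman–Pearson lemma, the limiting power is at most
$$\Phi\{\|\dot\ell-E(v+c\gamma\varepsilon\mid X,Y)\|_2-z\}.$$
The infimum over $(v,c)$ is $\Phi(\|\psi\|_2-z)$, where $\psi$ is the component of $\dot\ell$ orthogonal to all these null scores. Note that $E\psi=0$. It remains to show that $\liminf\delta_p(P_p)\ge\|\psi\|_2$, and we may assume $\psi\ne0$.

**Step 2: the conditional mean of $\psi$.** The density of $(X,Y)$ is at least $c\phi(x)\phi(y)e^{-C(|x|+|y|)}$. By the Cauchy–Schwarz inequality, $|\psi(x,y)|\phi(x)\phi(y)$ has all exponential moments. Hence
$$\bar\psi(\gamma,\Gamma)=\iint\psi(x,y)\phi(x-\gamma)\phi(y-\Gamma)\,dx\,dy$$
is real analytic on $\mathbb R^2$.

Let $e=E(|\alpha|\mid\gamma)$. For bounded $v_0$, the function
$$v=\frac{ev_0-\operatorname{sign}(\alpha)E(\alpha v_0\mid\gamma)}{1+e}$$
is bounded and satisfies $E(\alpha v\mid\gamma)=0$. So does $v-Ev$, and therefore $E(\bar\psi v)=0$. Since $v_0$ is arbitrary,
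$$e\bar\psi=\alpha E\{\bar\psi\operatorname{sign}(\alpha)\mid\gamma\}\quad\text{almost surely}.$$
Thus $\bar\psi$ is $\alpha$ times a function of $\gamma$ almost everywhere on the rectangle. It follows that $\bar\psi=\alpha\,\partial_\Gamma\bar\psi$ there, and hence everywhere by analyticity. Differentiating in $\Gamma$ gives $\partial_\Gamma^2\bar\psi=0$. So $\bar\psi=(\Gamma-\beta\gamma)k(\gamma)$ on $\mathbb R^2$, for some function $k$.

**Step 3: $\psi$ is of Egger type.** Set $f(x)=\int y\psi(x,y)\phi(y)\,dy$ and $f_0(x)=\int\psi(x,y)\phi(y)\,dy$. Then $f*\phi=k$ and $(f_0*\phi)(\gamma)=-\beta\gamma k(\gamma)$. Also $\{(xf-f')*\phi\}(\gamma)=\gamma k(\gamma)$, where $f'$ is the distributional derivative.

Uniqueness of Laplace transforms gives $\psi=f(x)y+f_0(x)$ and $f_0=-\beta(xf-f')$. Hence $\psi=\psi_{f,\beta}$, with $\beta f'$ locally square integrable. Conditioning on everything except $\varepsilon$ shows that $Ef(X)^2\le E\psi^2$.

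Let $\chi$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. The moment function of $f\chi(\cdot/r)$ is
$$\chi(X/r)\psi+\beta f(X)\chi'(X/r)/r,$$
which tends to $\psi$ in $L^2$ as $r\to\infty$. Both $g(x)$ and $g(x)E\{(Y-\beta X)^2\mid X=x\}$ are bounded. Mollification therefore yields $f_i\in C_c^\infty$ with $\psi_{f_i,\beta}\to\psi$ in $L^2$. Moreover,
$$E\{\gamma f_i(X)\}=E(\psi_{f_i,\beta}\gamma\varepsilon)\to E(\psi\gamma\varepsilon)=0.$$

**Step 4: conclusion.** Let $f_{i,p}(x)=f_i(x)-c_{i,p}x$, where $c_{i,p}=E_{P_p}\{\gamma f_i(X)\}/E_{P_p}\gamma^2$. This weight is admissible under $P_p$ for large $p$, and $\lim_i\lim_pc_{i,p}=0$. By (1),
$$\sqrt p\,E_{P_p}\{\Gamma f_{i,p}(X)\}=\sqrt p\,E_{P_p}\psi_{f_{i,p},\beta}=E(\dot\ell\,\psi_{f_{i,p},\beta}).$$
Since $\beta_{P_p}\to\beta$, letting $p\to\infty$ and then $i\to\infty$ gives
$$\liminf\delta_p(P_p)\ge E(\dot\ell\psi)/\|\psi\|_2=\|\psi\|_2.\qquad∎$$

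## Appendix B. Proof of Theorem 2

From now on, we argue along an arbitrary sequence of laws in the relevant class, which gives uniformity. Constants $c,C$ depend only on the fixed parameters. A sequence is *negligible* if its product with $L^k$ tends to zero for every $k$, in probability if the sequence is random. We use two published results.

* **Covariance concentration** (Oliveira, 2010, Lemma 1). Let $U_1,\dots,U_n$ be independent copies of $U$, with $\|U\|^2\le B$ and $\|E(U\otimes U)\|\le1$. For $0<\nu\le1$, their empirical second moment operator is within $\nu$ of its mean in operator norm, except with probability at most $4n^2\exp\{-n\nu^2/(24B)\}$. The bound is dimension-free and holds in separable Hilbert spaces.
* **Yurinskii's coupling** (Pollard, 2002, Chapter 10, Theorem 10). A sum of independent centered vectors $U_j\in\mathbb R^D$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3r$ with probability at most $CB(1+|\log B|/D)$. Here $B=Dr^{-3}\sum E|U_j|^3$. In particular, the distance can be made negligible if $D\sum E|U_j|^3$ is negligible.

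Put $R=1+|X|+|Y|$. Assumption 1 gives $\Pr(R>x)\le Ce^{-cx^2}$. Since $|f|$ and $|f'|$ are bounded by $\|f\|$,
$$|\psi_{f,b}|\le\sqrt{1+b^2}\,R\|f\|,\qquad|\psi_{f,b}-\psi_{f,b'}|\le|b-b'|R\|f\|.\tag{2}$$
Define $S_b(f)=E\psi_{f,b}^2$ and $K_b(f)=S_b(f)+\omega(1+b^2)\|f\|^2$. The truncation of $\hat\kappa$ ensures that $D\to\infty$ and $D\le CL^{3/2}$.

**Lemma 1 (Pilot covariance).** *Let Assumption 1 hold, and let $\beta$ be any deterministic sequence. There is a deterministic negligible $\nu$ such that, with probability tending to one,*
$$|\hat S_\beta(f)-S_\beta(f)|\le\nu K_\beta(f)\quad\text{for all }f\in\mathbb H.$$
*If $\beta$ is bounded, then on the same event, for all $f$ and all $|b-\beta|\le L^2/\sqrt p$,*
$$|\hat S_b(f)-\hat S_\beta(f)|+|\hat K_b(f)-\hat K_\beta(f)|\le\nu\hat K_\beta(f).$$

*Proof.* With probability tending to one, every pilot SNP has $R\le L$. Give $\mathbb H$ the inner product defined by $K_\beta$. By (2), the functional $f\mapsto\psi_{f,\beta}1\{R\le L\}$ has a representer $U$ with $\|U\|^2\le L^2/\omega$ and $\|E(U\otimes U)\|\le1$.

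Apply the concentration bound with deviation $e^{-\sqrt L/4}$. The failure probability is at most $4p^2\exp\{-e^{\sqrt L/2}/(24L^3)\}$, which tends to zero. Truncation changes $S_\beta(f)$ by at most $\omega^{-1}E(R^2;R>L)K_\beta(f)$, a negligible multiple of $K_\beta(f)$. This proves the first claim.

For the second claim, (2) gives
$$|\hat S_b(f)^{1/2}-\hat S_\beta(f)^{1/2}|\le L^3p^{-1/2}\|f\|\le L^3e^{-\sqrt L/2}\hat K_\beta(f)^{1/2}.$$
The penalty changes by at most $C|b-\beta|\hat K_\beta(f)$. ∎

We now condition on an arbitrary sequence of pilot samples in these events. Choose the basis of $\mathcal F$ to be orthonormal for $\hat K_\beta$. Then $W=W_\beta$ is symmetric and $0\preceq W\preceq I$. Put
$$\zeta=m_\beta-Em_\beta,\qquad\sigma^2=2\operatorname{tr}(W^2)+\sqrt D,\qquad N=\frac{|\zeta|^2-\operatorname{tr}W}{\sigma}.$$

**Lemma 2 (Limit of the noise term).** *For large $p$, the covariance $\Sigma$ of $\zeta$ satisfies $\|\Sigma\|\le2$. Along any subsequence on which $2\operatorname{tr}(W^2)/\sigma^2\to v$, the variable $N$ is asymptotically normal with mean zero and variance $v\le1$.*

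*Proof.* Let $U=(\psi_{f_l,\beta})_{l\le D}$. By Lemma 1, $\|E(UU^\top)-W\|\le2\nu$. The matrix $\Sigma$ is obtained from $E(UU^\top)$ by subtracting a positive semidefinite matrix of rank at most one. Hence $\|\Sigma\|\le1+2\nu$, and $W-\Sigma$ has nuclear norm at most $1+2\nu+2D\nu\le2$. The traces of $W$ and $\Sigma$ therefore differ by at most 2, as do their Frobenius norms.

By (2), $|U|\le R/\sqrt\omega$. Splitting on the event $R\le L$ gives $E|U|^3\le CLD/\sqrt\omega$. Since $LD^2/\sqrt{n\omega}$ is negligible, $\zeta$ can be coupled to within a negligible distance of $G\sim N(0,\Sigma)$.

Now $|G|^2-\operatorname{tr}\Sigma$ is a sum of independent centered $\chi_1^2$ variables with coefficients at most 2. Its variance is $2\operatorname{tr}(\Sigma^2)=\{v+o(1)\}\sigma^2$, and $\sigma\to\infty$. The result follows from Lyapunov's theorem if $v>0$, and from Chebyshev's inequality if $v=0$. ∎

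*Proof of Theorem 2.* Let $\beta$ be a slope for which $H_0$ holds. The variable $XY-\beta(X^2-1)$ has mean zero and variance at most $C(1+\beta^2)$. By Chebyshev's inequality, $\beta\in\mathcal B$ with probability tending to one.

By (1), $Em_\beta=0$, so $\inf_{b\in\mathcal B}T_b\le T_\beta=N$. Every subsequential limit of $N$ is centered normal with variance at most one. Since $z>0$, the rejection probability has upper limit at most $q$. ∎

## Appendix C. The dimension of the signal

Let $\chi_0,\chi_1,\dots$ be the orthonormal Hermite functions in $L^2(\mathbb R)$. Cramér's inequality gives $|\chi_l|\le1$. For given $\kappa$, put
$$a^2=\frac{\sqrt{1+2\kappa}}{2(1+\kappa)},\qquad\tilde a^2=\frac{1+\kappa}{\kappa\sqrt{1+2\kappa}},$$
and define the orthonormal systems $e_l(x)=\sqrt a\,\chi_l(ax)$ and $\tilde e_l(\gamma)=\sqrt{\tilde a}\,\chi_l(\tilde a\gamma)$. The functions $\phi_{1+\kappa}^{1/2}e_l$ with $l<D$ span $\mathcal V(\kappa,D)$.

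**Lemma 3 (Diagonalization).** *There is $C_\kappa>0$, continuous in $\kappa$, such that*
$$\phi(x-\gamma)\phi_\kappa(\gamma)=\phi_{1+\kappa}(x)^{1/2}\sum_{l\ge0}s_le_l(x)\tilde e_l(\gamma),\qquad s_l=C_\kappa e^{-lt(\kappa)/2}.$$

*Proof.* Mehler's formula states that
$$\sum_le^{-lt/2}\chi_l(x)\chi_l(y)=\frac1{\sqrt{\pi(1-e^{-t})}}\exp\left\{-\frac{x^2+y^2}{2}\coth\frac t2+\frac{xy}{\sinh(t/2)}\right\}.$$
For $t=t(\kappa)$, we have $\sinh^2(t/2)=1/(2\kappa)$ and $\coth(t/2)=\sqrt{1+2\kappa}$. At the point $(ax,\tilde a\gamma)$, the exponent equals
$$-\frac{1+2\kappa}{4(1+\kappa)}x^2-\frac{1+\kappa}{2\kappa}\gamma^2+x\gamma.$$
Up to an additive constant, this is the logarithm of $\phi(x-\gamma)\phi_\kappa(\gamma)\phi_{1+\kappa}(x)^{-1/2}$. ∎

**Lemma 4 (Approximation).** *Let Assumptions 1 and 2 hold. Suppose that $b$ is bounded, $|k-\kappa|\le L^{-1/3}$ and $Dt(k)\ge L+L^{3/4}$. For all large $p$, there is $v\in\mathcal V(k,D)$ with*
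$$\int\frac{(h_b-v)^2}{g+\omega}\le\frac1p.$$
*If $Dt(k)\ge2L+L^{3/4}$, the lower bound in Assumption 2 is not needed.*

*Proof.* For all $x$ and $y$, we have $g(x)\ge\phi(|x-y|+1)\Pr(|\gamma-y|\le1)$. Take $x=(1+\kappa)y/\kappa$ and use the upper bound in Assumption 2. This gives
$$\Pr(|\gamma-y|\le1)\le\exp\{-y^2/(2\kappa)+C(1+|y|)\}.\tag{3}$$

Let $\mathcal E=\{\gamma^2+\Gamma^2\le C_1L\}$, with $C_1$ so large that $E(|\Gamma-b\gamma|;\mathcal E^c)\le p^{-2}$. Split $h_b=h^{\rm in}+h^{\rm out}$ according to $\mathcal E$. The $L^2(\mathbb R)$ norm of $h^{\rm out}$ is at most $p^{-2}$, so
$$\int\frac{(h^{\rm out})^2}{g+\omega}\le p^{-3}.$$

Apply Lemma 3 with $k$ in place of $\kappa$. Then
$$h^{\rm in}=\phi_{1+k}^{1/2}\sum_lc_le_l,\qquad c_l=s_l\,E\left\{\frac{(\Gamma-b\gamma)\tilde e_l(\gamma)}{\phi_k(\gamma)};\mathcal E\right\}.$$
Summing (3) over the integers $|y|\le\sqrt{C_1L}+1$ gives $E(e^{\gamma^2/(2k)};\mathcal E)\le\exp(CL^{2/3})$. Hence $|c_l|\le\exp\{-lt(k)/2+CL^{2/3}\}$. With $v=\phi_{1+k}^{1/2}\sum_{l<D}c_le_l$, orthonormality yields
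$$\int\frac{(h^{\rm in}-v)^2}{g+\omega}\le\exp\{-Dt(k)+CL^{2/3}\}\ \sup_x\frac{\phi_{1+k}(x)}{g(x)+\omega}.$$

If $x^2\ge2(2+\kappa)L$, then $\phi_{1+k}(x)\le1/p\le\omega$. For all other $x$, the lower bound in Assumption 2 bounds the ratio by $\exp(CL^{2/3})$. Without that lower bound, the supremum is at most $1/\omega\le p$. Under the respective conditions on $D$, the right side is $o(1/p)$. ∎

## Appendix D. Proof of Theorem 3(a) and (c)

Let $P\in\mathcal A_p(u)$ and $\beta=\beta_P$.

**Step 1: the pilot estimates.** For $x>1$, we have $g(x)\le\phi(x-1)+\Pr(|\gamma|>1)$. At a sufficiently large fixed $x$, Assumption 2 gives $g(x)\ge2\phi(x-1)$. Thus $E\gamma^2\ge c$ and $|\beta|\le C$.

The sum defining $\mathcal B$ equals
$$O_P(\sqrt{n_0})-(b-\beta)n_0\{E\gamma^2+o_P(1)\},$$
where the random terms do not depend on $b$. With probability tending to one, every $b\in\mathcal B$ therefore satisfies $|b-\beta|\le CL/\sqrt{n_0}\le L^2/\sqrt p$. In particular, this holds for $\tilde\beta\in\mathcal B$.

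Assumption 2 also gives $\Pr(|X|>x)=\exp\{-x^2/(2+2\kappa)+O(1+x)\}$. At $x^2=2(1+\kappa\pm L^{-1/3})L$, the expected number of pilot exceedances is
$$\exp\{\mp L^{2/3}/(1+\kappa)+O(\sqrt L)\}.$$
Hence $|\hat\kappa-\kappa|\le L^{-1/3}$ with probability tending to one, and then $D/d_p\to1$.

Condition on pilot samples in these events and in the event of Lemma 1. The forms $K_\beta$ and $\hat K_b$, for $b\in\mathcal B\cup\{\beta\}$, then agree up to a negligible relative error. Use the basis and notation of Lemma 2.

**Step 2: the learned space retains the oracle signal.** Let $\mu_b=Em_b$, and write $|f|_K^2=\hat K_{\tilde\beta}(f)$. For this norm, $Jh$ is the Riesz representer of $f\mapsto\int fh$. Take $v\in\mathcal V(\hat\kappa,D)$ from Lemma 4. Since $Jv\in\mathcal F$, Pythagoras' theorem gives
$$\sup_{f\in\mathcal F}\frac{(\int fh_b)^2}{|f|_K^2}\ge|Jh_b|_K^2-|J(h_b-v)|_K^2.\tag{4}$$
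By (1), the left side is $\{1+o(1)\}|\mu_b|^2/p$.

Conditioning on everything except $\varepsilon$ gives $S_\beta(f)\ge\int f^2g$. Thus $|f|_K^2\ge\frac12\int f^2(g+\omega)$. By Lemma 4 and the Cauchy–Schwarz inequality, the last term in (4) is at most $2/p$.

Now let $f$ be admissible, scaled so that $S_\beta(f)=1$. Put $\bar f=f\chi(\cdot/L)$, with the cutoff $\chi$ of Appendix A. Then
$$\omega\|\bar f\|^2\le C\omega L^3\|f\|_*^2\le CL^3e^{-\sqrt L}.$$
Since $\|f\|_*\le\sqrt p$ and $R$ is sub-Gaussian, replacing $f$ by $\bar f$ changes $S_\beta(f)$ and $\int fh_b$ by $O(1/p)$. Hence
$$|\bar f|_K=1+o(1),\qquad\int\bar fh_b=E\{\Gamma f(X)\}+O(1/p),$$
uniformly in $f$ and $b\in\mathcal B$. Taking the supremum over $f$ shows that $\sqrt p\,|Jh_b|_K\ge\{1-o(1)\}\delta_p(P)-o(1)$. Therefore (4) yields
$$\inf_{b\in\mathcal B}|\mu_b|^2\ge\{1-o(1)\}u\sqrt{2d_p}.\tag{5}$$

**Step 3: minimization over the slope.** Since $\psi_{f,b}$ is affine in $b$, we can write
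$$m_b=\mu_b+\zeta+(b-\beta)\zeta',$$
where $\zeta'$ is a centered normalized sum. By (2), $E|\zeta'|^2\le C/\omega$. The last term is therefore $O_P(L^2e^{-\sqrt L/2})$ uniformly over $\mathcal B$, which is negligible.

The vectors $\mu_b$ lie in a fixed subspace of dimension at most two. The projection of $\zeta$ onto that subspace is $O_P(1)$, because $\|\Sigma\|\le2$. Together with (5), this gives
$$\inf_{b\in\mathcal B}|\mu_b+\zeta|^2\ge|\zeta|^2+\{1-o_P(1)\}u\sqrt{2d_p}.$$
The right side is $O_P(L)$. By Lemma 1, $\|\hat{\mathbf K}_b-I\|$ and $\|W_b-W\|$ are uniformly negligible. Hence
$$\inf_{b\in\mathcal B}T_b\ge N+\{1-o_P(1)\}\frac{u\sqrt{2d_p}}\sigma-o_P(1).\tag{6}$$

Pass to a subsequence on which $\operatorname{tr}(W^2)/D\to\tau\in[0,1]$. If $\tau>0$, then $N$ is asymptotically standard normal by Lemma 2, and $\sigma^2/(2d_p)\to\tau$. The limiting power is then at least $\Phi(u/\sqrt\tau-z)\ge\Phi(u-z)$. If $\tau=0$, the second term in (6) diverges while $N$ is tight, so the power tends to one. This proves (a).

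For (c), the bound on $E\gamma^2$ is assumed and $\hat\kappa=\kappa$. Use the second statement of Lemma 4. The only other change is that $D/d_p\to2$, so that $\sigma^2/(2d_p)\to2\tau$. Appendix B used only $D\to\infty$ and $D\le CL^{3/2}$, so the level is unaffected. ∎

## Appendix E. Proof of Theorem 3(b)

We hide the signal inside a small amount of balanced pleiotropy. This makes the likelihood ratio of each SNP exactly linear in the signal.

**Step 1: the alternatives.** Let $\gamma\sim N(0,\kappa)$, so that $g=\phi_{1+\kappa}$. Put
$$A=1/L,\qquad d=\lfloor(L-3\sqrt L)/t(\kappa)\rfloor,\qquad\Delta=(1+A^2)u\sqrt{2d_p}.$$
Choose a $d$-dimensional subspace $\Theta\subset\mathbb R^{d+1}$ on which $\sum_{l=0}^d\theta_l\int xg^{1/2}e_l=0$. For $\theta\in\Theta$ with $p|\theta|^2=\Delta$, define
$$\mu_\theta(\gamma)=\sum_{l=0}^d\theta_l\tilde e_l(\gamma)/s_l.$$
The Cauchy–Schwarz inequality and the geometric decay of $s_l$ give
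$$\|\mu_\theta\|_\infty\le C|\theta|e^{dt(\kappa)/2}\le C\sqrt\Delta\,e^{-3\sqrt L/2}.\tag{7}$$
This is smaller than $A$ for large $p$. We can therefore define $P_\theta$ by
$$\Pr(\Gamma=\pm A\mid\gamma)=\tfrac12\{1\pm\mu_\theta(\gamma)/A\},$$
and $P_0$ by the same formula with $\mu_0=0$. All these laws belong to $\mathcal P(\kappa,M)$ when $M$ is large enough, and $P_0$ satisfies $H_0$.

**Step 2: the oracle $Z$-score.** By Lemma 3,
$$r_\theta(x):=E\{\mu_\theta(\gamma)\mid X=x\}=g(x)^{-1/2}\sum_{l=0}^d\theta_le_l(x).$$
Thus $Er_\theta(X)^2=|\theta|^2$ and $E\{Xr_\theta(X)\}=0$. The second identity gives $E(\gamma\Gamma)=0$, so $\beta_{P_\theta}=0$. It also gives $E\{\gamma r_\theta(X)\}=0$, because $E(\gamma\mid X)=\kappa X/(1+\kappa)$. Furthermore,
$$E\{\Gamma r_\theta(X)\}=|\theta|^2,\qquad E\psi_{r_\theta,0}^2=(1+A^2)|\theta|^2.$$

Up to a rescaling of its argument, $r_\theta$ is the convolution of $\mu_\theta$ with a fixed Gaussian density. By (7),
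$$\|r_\theta\|_*^2\le C\|\mu_\theta\|_\infty^2\le Cp|\theta|^2e^{-3\sqrt L}.$$
So $r_\theta$ is admissible for large $p$. It follows that $\delta_p(P_\theta)^2\ge\Delta/(1+A^2)$, that is, $P_\theta\in\mathcal A_p(u)$.

**Step 3: the likelihood ratio.** For one SNP, the observed-data likelihood ratio of $P_\theta$ to $P_0$ is
$$1+r_\theta(X)\tanh(AY)/A=1+\theta^\top w,$$
where we identify $\Theta$ isometrically with $\mathbb R^d$. Under $P_0$, the variables $X$ and $Y$ are independent and $Y$ is symmetric. Hence
$$E_0w=0,\qquad E_0(ww^\top)=\tau^2I,\qquad\tau^2=E_0\tanh^2(AY)/A^2\to1.$$

The bound (7) holds in every direction of $\Theta$. Thus $|\theta||w|\le\nu$ for a deterministic negligible $\nu$, and
$$E_0\Big\|\frac1p\sum_jw_jw_j^\top-\tau^2I\Big\|_F^2\le\frac{E_0|w|^4}p\le\frac{\nu^2\tau^2d}\Delta,\qquad\frac{E_0|w|^3}{\sqrt p}\le\frac{\nu\tau^2d}{\sqrt\Delta}.$$
Both bounds are negligible. By Yurinskii's coupling, $p^{-1/2}\sum_jw_j$ is within a negligible distance of $\tau G$, where $G\sim N(0,I_d)$.

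Expand $\log(1+\theta^\top w_j)$ to second order. The total remainder is at most $\nu\sum_j(\theta^\top w_j)^2$, which is negligible. Uniformly in $\theta$, we obtain
$$\sum_j\log(1+\theta^\top w_j)=\tau\sqrt p\,\theta^\top G-\tau^2\Delta/2+o_P(1).$$

**Step 4: averaging.** Give the $d$ coordinates of $\theta$ equal magnitudes and independent uniform signs. Let $\Lambda$ be the averaged likelihood ratio, and put $c^2=\tau^2\Delta/d$. Then
$$\log\Lambda=\sum_{l=1}^d\{\log\cosh(cG_l)-c^2/2\}+o_P(1).$$
Since $d/d_p\to1$, we have $dc^4/2\to u^2$ and $dc^6\to0$. The expansion $\log\cosh y=y^2/2-y^4/12+O(y^6)$ now gives, under $P_0$,
$$\log\Lambda\xrightarrow{d}N(-u^2/2,u^2).$$
Both $\Lambda$ and its limit have mean one, so $\Lambda$ is uniformly integrable.

For any test $\varphi$ and any $k>0$, the average power over these alternatives satisfies
$$E_0(\varphi\Lambda)\le kE_0\varphi+E_0(\Lambda-k)_+.$$
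Take $k=\exp(uz-u^2/2)$. Then $E_0(\Lambda-k)_+\to\Phi(u-z)-kq$, while $\limsup E_0\varphi\le q$. The average power therefore has upper limit at most $\Phi(u-z)$, and so does the infimum of the power over $\mathcal A_p(u)$. ∎

## References

Anderson, T.W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *The Annals of Mathematical Statistics* **20**, 46–63.

Berger, R.L. and Boos, D.D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* **89**, 1012–1016.

Bowden, J., Davey Smith, G. and Burgess, S. (2015). Mendelian randomization with invalid instruments: effect estimation and bias detection through Egger regression. *International Journal of Epidemiology* **44**, 512–525.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *The Annals of Statistics* **35**, 1907–1930.

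Chen, X. and Santos, A. (2018). Overidentification in regular models. *Econometrica* **86**, 1771–1817.

Donald, S.G., Imbens, G.W. and Newey, W.K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *Journal of Econometrics* **117**, 55–93.

Hall, P. and Ma, Y. (2007). Testing the suitability of polynomial models in errors-in-variables problems. *The Annals of Statistics* **35**, 2620–2638.

Hartwig, F.P., Davey Smith, G., Dudbridge, F. and Bowden, J. (2026). The INSIDE assumption under all positive coding: interpretation and partial empirical assessment. arXiv:2609.37347.

Ingster, Y.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kim, A.K.H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20**, 1802–1818.

Lin, Z., Pan, I. and Pan, W. (2022). A practical problem with Egger regression in Mendelian randomization. *PLoS Genetics* **18**, e1010166.

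Ma, X., Wang, J. and Wu, C. (2023). Breaking the winner's curse in Mendelian randomization: rerandomized inverse variance weighted estimator. *The Annals of Statistics* **51**, 211–232.

Ma, Y., Su, Y., Liu, X., Cui, X., Xu, S., Yin, P. and Wang, P. (2026). Modified Egger intercept tests for detecting horizontal pleiotropy in two-sample summary-data Mendelian randomization. arXiv:2605.28471.

Oliveira, R.I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electronic Communications in Probability* **15**, 203–212.

Otsu, T. and Taylor, L. (2021). Specification testing for errors-in-variables models. *Econometric Theory* **37**, 747–768.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Song, X. and Yuan, J. (2025). Specification tests for regression models with measurement errors. arXiv:2511.04127.

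Stein, C.M. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics* **9**, 1135–1151.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Ye, T., Shao, J. and Kang, H. (2021). Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. *The Annals of Statistics* **49**, 2079–2100.

Zhao, Q., Chen, Y., Wang, J. and Small, D.S. (2019). Powerful three-sample genome-wide design and robust statistical inference in summary-data Mendelian randomization. *International Journal of Epidemiology* **48**, 1478–1492.
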